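# Time-Continuous Mass Transport with Heat-Stable Interactions and its Monge Solution for Data of Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the existence of optimal maps for transport problems from which time cannot be eliminated. The domain is a closed Riemannian manifold. The cost is the kinetic energy plus an interaction which grows at most at a bounded relative rate under the heat flow. Convex congestion costs, density constraints and multiphase incompressibility are examples. If the minimum is finite and the initial density has finite entropy, every minimizer is induced by a map. For convex interactions this map is unique, and it is quantitatively stable when the initial Fisher information is finite. An example with a continuum of phases shows that $L\log L$ cannot be replaced by $L(\log L)^\gamma$ for any $\gamma<1$. We also obtain a unique optimal map for the mixed $L^2$–Wasserstein distance between $H^1$ densities.

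## 1 Introduction

Monge asked for a map carrying one distribution of mass to another at least cost. Kantorovich relaxed the question by allowing the mass at a point to split. For the quadratic cost and an absolutely continuous initial measure, no splitting occurs: the optimal plan is unique and is a map. This was proved by Brenier [8] in $\mathbb R^d$ and by McCann [19] on compact manifolds.

Benamou and Brenier [5] rewrote the quadratic problem as the minimization of a kinetic energy. One of their reasons was that new terms can then be added, such as an incompressibility constraint on a family of phases or a penalization of $\partial_t\rho$. Congested transport and variational mean field games have since joined the list. In these problems the particles no longer follow geodesics, and the proofs of [8], [19] do not apply. The present paper returns to Monge's question in this setting.

The problem is formulated as follows. Let $D$ be a compact connected Riemannian manifold of dimension $d$, without boundary, with normalized volume $dx$ and heat semigroup $P_s=e^{s\Delta}$. Phases are labelled by $a\in A=[0,1]$, and $da$ denotes any Borel probability measure on $A$. A Dirac mass gives a single phase.

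Let $\mathcal P$ be the set of probability measures $\mu=\mu^a(dx)\,da$ on $A\times D$, with the weak topology. The total density is $\bar\mu=\int\mu^a da$, and $P_s$ acts on each $\mu^a$. The entropy is

$$S(\mu)=\iint\mu^a\log\mu^a\,dx\,da,$$

with the value $+\infty$ if there is no density.

Given $\rho_0,\rho_1\in\mathcal P$ and $\kappa\ge0$, we minimize

$$\frac12\int_0^1\!\!\int|v|^2d\rho_t\,dt+\int_0^1F(t,\rho_t)\,dt+\frac\kappa2\int_0^1\!\!\int_D(\partial_t\bar\rho)^2dx\,dt\tag{1}$$

over the continuous curves in $\mathcal P$ from $\rho_0$ to $\rho_1$ and the fields $v(t,x,a)$ such that

$$\partial_t\rho^a+\nabla\cdot(\rho^av)=0.\tag{2}$$

The interaction $F:(0,1)\times\mathcal P\to[0,+\infty]$ is Borel, and lower semicontinuous in its second argument. Terms with a factor $\kappa$ are omitted when $\kappa=0$. The following assumptions are made throughout.

- **(H0)** The infimum $J_*$ of (1) is finite.
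- **(H1)** $F$ is *heat-stable*: for some $\Lambda\ge0$, all $t,\mu$ and all $s\in[0,1]$,
$$F(t,P_s\mu)\le(1+\Lambda s)F(t,\mu)+\Lambda s.$$
- **(H2)** If $\kappa>0$, then $S(\rho_0)$ and $S(\rho_1)$ are finite and $\bar\rho_0,\bar\rho_1\in H^1(D)$.

A *flow* is a probability measure $Q$ on pairs $(a,\omega)$, with $\omega\in\Omega=C([0,1];D)$, such that the laws $\rho_t$ of $(a,\omega(t))$ join $\rho_0$ to $\rho_1$. Its cost $J(Q)$ is (1) with the first term replaced by $\frac12\iint|\dot\omega|^2dt\,dQ$.

Every pair $(\rho,v)$ of finite cost is *represented* by a flow with marginals $\rho_t$ which is concentrated on solutions of $\dot\omega=v(t,\omega,a)$. This is the superposition principle [3, Theorem 8.2.1], applied to the field $(0,v)$ in a Euclidean space containing $A\times D$. Conversely, the conditional mean velocity of a flow solves (2) at no greater cost. The two problems therefore have the same infimum, and it is attained by the direct method.

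We say that $Q$ is *induced by a map* if $\omega=X(\cdot,\omega(0),a)$ almost surely, for some Borel function $X$.

**Theorem 1.1** *Assume (H0)–(H2) and $S(\rho_0)<\infty$. Then every optimal flow is induced by a map. Each minimizer $(\rho,v)$ is represented by exactly one flow, whose map satisfies, almost everywhere,*

$$X(0,x,a)=x,\qquad\partial_tX=v(t,X,a),\qquad\rho_t^a=X(t,\cdot,a)_\#\rho_0^a.\tag{3}$$

*Moreover $S(\rho_t)<\infty$ for $t<1$. If $F(t,\cdot)$ is convex for all $t$, the optimal flow and the minimizer are unique.*

When $\kappa=0$ the final measure is arbitrary. In the next result the initial measure is then arbitrary as well.

**Theorem 1.2** *Assume (H0)–(H2). For every optimal flow and every $t\in(0,1)$, the whole path $\omega$ is almost surely a Borel function of $(a,\omega(t))$.*

A numerical method only reaches the minimum up to an error. This error controls the trajectories.

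**Theorem 1.3** *In Theorem 1.1, assume that $F(t,\cdot)$ is convex and that $\iint|\nabla\sqrt{\rho_0^a}|^2dx\,da<\infty$. If $\kappa>0$, assume also that $\bar\rho_0\in H^2(D)$. There is a constant $C$ such that every flow $Q'$ with $J(Q')\le J_*+\delta$, $0<\delta\le\frac12$, satisfies*

$$\sup_{0\le t\le1}\int\operatorname{dist}\big(\omega(t),X(t,\omega(0),a)\big)\,dQ'\le C|\log\delta|^{-1/4}.\tag{4}$$

Without interaction, absolute continuity of $\rho_0$ is enough for the existence of an optimal map. With interaction it is not, and the entropy assumption is sharp in the scale $L(\log L)^\gamma$.

**Theorem 1.4** *Let $D=\mathbb R^2/\mathbb Z^2$, let $\kappa=0$, and let $da$ be Lebesgue measure. There are a convex interaction $F$ with values in $\{0,+\infty\}$, a bounded density $\rho_1$, and a density $\rho_0$ with*

$$\iint\rho_0^a(\log^+\rho_0^a)^\gamma dx\,da<\infty\quad\text{for all }0<\gamma<1,$$

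*such that (H0) and (H1) hold and no optimal flow is induced by a map.*

The following remarks describe the main applications and the relation to earlier work.

**- The mixed $L^2$–Wasserstein distance**

In [5], [6] the cost is $\iint[(1-\theta)\rho|v|^2+\theta(\partial_t\rho)^2]$, and the formal optimality condition is the Boussinesq equation without gravity. For $0<\theta<1$ this is a multiple of (1), with one phase, $F=0$ and $\kappa=\theta/(1-\theta)$.

Probability densities in $H^1(D)$ satisfy (H2). They also satisfy (H0). Indeed the curve $(1-4t^2)\rho_0+4t^2$, $0\le t\le\frac12$, with momentum $8t\nabla\Delta^{-1}(\rho_0-1)$, reaches the uniform density at finite cost, and the same can be done from $\rho_1$. Hence *two $H^1$ probability densities are joined by a unique optimal flow, which is induced by a map*. No lower bound on the densities is needed.

**- Congestion and mean field games**

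Take one phase, $\kappa=0$, and

$$F(\mu)=\int f(\mu)\,dx+\int U\,d\mu,$$

with $F=+\infty$ on measures without a density. Here $U\ge0$ is $C^2$, and $f\ge0$ is convex, lower semicontinuous and superlinear. It may take the value $+\infty$, so constraints $\mu\le m$ are included. Jensen's inequality and $P_sU\le U+s\|\Delta U\|_\infty$ give (H1).

In variational mean field games [7], [11], the final law is free and a continuous terminal cost is added. A minimizing flow is optimal for its own final law, and minimizers form a convex set. Theorem 1.1 and the averaging argument of Section 3.3 thus give the following. *If the minimum and $S(\rho_0)$ are finite, the minimizing flow is unique and is induced by a map.* In the language of games, the equilibrium obtained by minimization is in pure strategies.

**- Incompressible phases**

The indicator function of the constraint $\bar\mu=1$ is convex and heat-stable. It gives the homogenized vortex sheet model [9] and the multiphase relaxation of the Euler equations [10].

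**- Earlier work**

For congested and incompressible models, minimizers have been described as measures on paths, almost all of which minimize an action involving a rough pressure [2], [7], [11], [20]. The velocity satisfies estimates of Sobolev type weighted by the density [10], [17]. When the density degenerates, these do not place it in the theory of DiPerna–Lions [14] or Ambrosio [1]. Maps are available when the solution is smooth, as for entropic interactions with smooth positive data [21], and in one dimension [12]. To our knowledge, their existence for $d\ge2$ was not known for general congestion costs, for density constraints, or for the mixed distance.

Two ideas in our proof are borrowed. The first is to smooth a minimizer by the heat flow, as Lavenant [18] and Baradat–Monsaingeon [4] did to prove convexity of the entropy for incompressible flows. Inequality (11) below is a version of the estimate in [4]. The second is that splitting at the initial time would force a jump of entropy. For geodesics this is due to Gigli [16]; see also [22].

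The step which links them is Lemma 2.3, which plays the part of the commutator lemma of [14]. We give the particles two colours, and bound the rate at which the colours mix by the kinetic energy saved when their velocities are averaged. For a minimizer this saving is too small to allow any mixing. The pressure is never used.

**- Limits of the results**

We make no claim about continuity of $X$, or about optimality of the rate in (4). The example of Theorem 1.4 has a continuum of phases and a constraint built for the purpose. It does not decide whether absolute continuity is enough in the particular models above.

## 2 Smoothing by the heat flow

The following notations are used in Sections 2 and 3.

- $K\ge0$ is such that $\mathrm{Ric}\ge-K$ on $D$.
- $W$ is the quadratic Wasserstein distance on $D$, and $\|\cdot\|$ is the $L^2(D)$ norm.
- For a finite measure $\mu$ on $D$, $S(\mu)=\int\mu\log\mu\,dx$ and $R(\mu)=\frac12\|\nabla\mu\|^2$. They are $+\infty$ when not defined.
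- For a curve $r_t$ of smooth positive densities of constant mass,
$$\mathcal A(r)=\sup_{\phi\in C^\infty(D)}\Big\{2\int\phi\,\dot r-\int|\nabla\phi|^2r\Big\}.\tag{5}$$

The maximizer in (5) solves $\dot r+\nabla\cdot(r\nabla\phi)=0$, and then $\mathcal A(r)=\int|\nabla\phi|^2r$.

### 2.1 Quoted inequalities

For a smooth function $\phi$ and probability measures $\mu,\nu$ on $D$, we have

$$|\nabla P_s\phi|^2\le e^{2Ks}P_s|\nabla\phi|^2,\tag{6}$$

$$W(P_s\mu,P_{s'}\nu)^2\le e^{2K\max(s,s')}\big[W(\mu,\nu)^2+2d(\sqrt s-\sqrt{s'})^2\big],\tag{7}$$

$$S(P_s\mu)\le S(\nu)+\frac{e^{Ks}}{2s}W(\mu,\nu)^2,\tag{8}$$

$$S(\mu)\le S(\nu)+2\|\nabla\sqrt\mu\|\,W(\mu,\nu)+\frac K2W(\mu,\nu)^2.\tag{9}$$

Inequality (6) is the Bakry–Émery estimate [23], and (7) is the space-time contraction estimate of [15]. Inequality (8) is the regularizing estimate implied by the evolution variational inequality for the heat flow [13]. Finally, (9) is the HWI inequality [24, Chapter 20].

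### 2.2 The cost of smoothing

Let $h:[0,1]\to[0,1]$ be Lipschitz, and positive on $(0,1)$.

**Lemma 2.1** *Let $q$ be a measure of mass $p>0$ on $\Omega$, with marginals $\mu_t$. Assume that $k(t)=\int|\dot\omega(t)|^2dq$ is integrable, and set $r_t=P_{h(t)}\mu_t$. For almost every $t$,*

$$\mathcal A(r)\le e^{2Kh}\Big(k+pd\,\frac{h'^2}{2h}\Big).\tag{10}$$

*If $h(t)=\varepsilon t/\tau$ on $[0,\tau]$ and $S(\mu_0)<\infty$, then*

$$\int_0^\tau\mathcal A(r)\,dt+\frac{2\varepsilon}\tau\big[S(P_\varepsilon\mu_\tau)-S(\mu_0)\big]\le\int_0^\tau e^{2Kh}k\,dt.\tag{11}$$

*Proof.* By homogeneity we take $p=1$. The heat kernel is smooth and positive. Thus $r$ is positive, and locally absolutely continuous on $(0,1)$ with values in every $C^m(D)$. We also have

$$W(\mu_t,\mu_{t'})^2\le(t'-t)\int_t^{t'}k\qquad(t<t').\tag{12}$$

Taylor's formula along the geodesics of an optimal plan gives

$$\int\phi\,(r_{t'}-r_t)\le\Big(\int|\nabla\phi|^2r_t\Big)^{1/2}W(r_t,r_{t'})+C_\phi W(r_t,r_{t'})^2.$$

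Divide by $t'-t$, use (7) and (12), and let $t'\downarrow t$. Taking the supremum in (5) yields (10).

For almost every $t$ and every smooth $\psi$, (6) gives

$$\int\psi\,(\dot r-h'\Delta r)=\int\nabla P_h\psi(\omega(t))\cdot\dot\omega(t)\,dq\le e^{Kh}k^{1/2}\Big(\int|\nabla\psi|^2r\Big)^{1/2}.$$

With $\psi=\phi+h'\log r$, we deduce

$$\begin{aligned}2\int\phi\,\dot r-\int|\nabla\phi|^2r+2h'\frac d{dt}S(r)&=2\int\psi\,(\dot r-h'\Delta r)-\int|\nabla\psi|^2r-h'^2\int\frac{|\nabla r|^2}r\\&\le e^{2Kh}k.\end{aligned}$$

Take the supremum over $\phi$ and integrate over $[t,\tau]$. By (12), $W(\mu_t,\mu_0)^2=o(t)$. Hence (8) gives $\limsup_{t\to0}S(r_t)\le S(\mu_0)$, and (11) follows. ∎

**Lemma 2.2** *Let $u\in H^1(0,\tau;L^2(D))$ with $u_0\in H^1(D)$, and let $h(t)=\varepsilon t/\tau$ on $[0,\tau]$. Then $w_t=P_{h(t)}u_t$ satisfies*

$$\int_0^\tau\|\dot w\|^2dt+\frac{2\varepsilon}\tau\big[R(P_\varepsilon u_\tau)-R(u_0)\big]\le\int_0^\tau\|\dot u\|^2dt.\tag{13}$$

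*Proof.* Since $P_h\dot u=\dot w-h'\Delta w$, we have

$$\|\dot u\|^2\ge\|\dot w-h'\Delta w\|^2\ge\|\dot w\|^2+2h'\frac d{dt}R(w).$$

Moreover $\|\nabla P_{h(t)}(u_t-u_0)\|^2\le\|u_t-u_0\|^2/h(t)$, which tends to $0$ with $t$. Thus $R(w_t)\to R(u_0)$, and it remains to integrate. ∎

### 2.3 The entropy of mixing

Let $\eta(z)=-z\log z-(1-z)\log(1-z)$, so that $0\le\eta\le\log2$ on $[0,1]$. For finite measures $\mu^0,\mu^1$ on $D$ with sum $\mu$, set

$$G(\mu^0,\mu^1)=\int\eta\Big(\frac{d\mu^1}{d\mu}\Big)d\mu.$$

This vanishes exactly when $\mu^0$ and $\mu^1$ are mutually singular, and

$$S(\mu)=S(\mu^0)+S(\mu^1)+G(\mu^0,\mu^1).\tag{14}$$

The quantity $-G$ is the sum of the relative entropies of $\mu^0$ and $\mu^1$ with respect to $\mu$. Relative entropy is jointly lower semicontinuous and does not increase under $P_s$. Therefore

$$G(P_s\mu^0,P_s\mu^1)\downarrow G(\mu^0,\mu^1)\quad\text{as }s\downarrow0.\tag{15}$$

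For smooth positive densities $r^0,r^1$ with sum $r$, put

$$j(r^0,r^1)=\sum_{i=0}^1\int\Big|\nabla\log\frac{r^i}r\Big|^2r^i.$$

Differentiating (14) along the heat flow gives

$$\frac d{ds}G(P_s\mu^0,P_s\mu^1)=j(P_s\mu^0,P_s\mu^1).\tag{16}$$

**Lemma 2.3** *Let $r^0_t,r^1_t$ be two curves as in Lemma 2.1, with sum $r_t$. For almost every $t$, the defect $\mathcal A(r^0)+\mathcal A(r^1)-\mathcal A(r)$ is nonnegative, and*

$$\Big|\frac d{dt}G(r^0,r^1)\Big|^2\le j(r^0,r^1)\,\big[\mathcal A(r^0)+\mathcal A(r^1)-\mathcal A(r)\big].\tag{17}$$

*Proof.* Test $\mathcal A(r^i)$ with $\phi+\lambda\log(r^i/r)$, where $\lambda\in\mathbb R$, and add the two results. The cross terms cancel because $\sum_ir^i\nabla\log(r^i/r)=0$. By (14),

$$\sum_i\int\dot r^i\log\frac{r^i}r=-\frac{dG}{dt}.$$

Taking the supremum over $\phi$, we obtain

$$\mathcal A(r^0)+\mathcal A(r^1)\ge\mathcal A(r)-2\lambda\frac{dG}{dt}-\lambda^2j$$

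for every $\lambda$. Both assertions follow. ∎

## 3 Justification of the Monge formulation

### 3.1 Comparison with a smoothed flow

Let $Q$ be a flow with $J(Q)\le J_*+\delta$, where $0\le\delta\le1$. Let $B\subset A\times\Omega$ be a Borel set. Restricting $Q$ to $B$ and to its complement splits each phase as $\rho_t^a=\rho_t^{a,1}+\rho_t^{a,0}$. Set $E(\mu)=S(\mu)+\kappa R(\bar\mu)$ and

$$g(t,s)=\int G(P_s\rho_t^{a,0},P_s\rho_t^{a,1})\,da,\qquad\Sigma(t,s)=E(P_s\rho_t)-g(t,s).$$

The number $g(t,0)$ is the conditional entropy of $\mathbf 1_B$ given $(a,\omega(t))$. It vanishes exactly when $\mathbf 1_B$ is almost surely a function of $(a,\omega(t))$. We have $\Sigma\ge-\log2$ and, by (14),

$$\Sigma(t,s)=\sum_i\int S(P_s\rho_t^{a,i})\,da+\kappa R(P_s\bar\rho_t).$$

For $h$ as in Section 2.2, let $r_t^{a,i}=P_{h(t)}\rho_t^{a,i}$ and $r^a=r^{a,0}+r^{a,1}$. The total defect is

$$\Gamma(h)=\int_0^1\!\!\int\big[\mathcal A(r^{a,0})+\mathcal A(r^{a,1})-\mathcal A(r^a)\big]\,da\,dt\ge0.$$

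If one part of a phase is empty, its terms are omitted, and $G$, $j$ and the defect are zero for that label. Constants $C$ may depend on the problem, but not on $Q$, $B$, $\delta$, $\varepsilon$ or $\tau$.

For $0<\tau<1$, define $\zeta_\tau(t)=t/\tau$ on $[0,\tau]$. On $[\tau,1]$, define

$$\zeta_\tau(t)=\Big(\frac{1-t}{1-\tau}\Big)^2\ \text{ if }\kappa=0,\qquad\zeta_\tau(t)=\frac{1-t}{1-\tau}\ \text{ if }\kappa>0.$$

**Lemma 3.1** *Let $0<\varepsilon\le1$. If $S(\rho_0)<\infty$, then*

$$\Gamma(\varepsilon\zeta_\tau)+\frac{2\varepsilon}\tau\big[\Sigma(\tau,\varepsilon)-\Sigma(0,0)\big]\le\frac{C\varepsilon}{1-\tau}+2\delta.\tag{18}$$

*Moreover,*

$$\Gamma(\varepsilon\zeta)\le C\varepsilon+2\delta\tag{19}$$

*holds with $\zeta=\zeta_{1/2}$ if $S(\rho_0)<\infty$. If $\kappa=0$, it holds with $\zeta=t^2(1-t)^2$ for arbitrary data.*

*Proof.* In each case the function $h=\varepsilon\zeta_\tau$ or $h=\varepsilon\zeta$ is at most $\varepsilon$ and vanishes at both ends. So $r_t=P_{h(t)}\rho_t$, with the velocity given by (5), is admissible. Its cost is at least $J(Q)-\delta$.

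By (H1), its interaction cost exceeds that of $Q$ by at most $C\varepsilon$. With $k(t)=\int|\dot\omega(t)|^2dQ$, we also have $\int(e^{2Kh}-1)k\le C\varepsilon$. Hence

$$\int_0^1\Big[\int\mathcal A(r^a)\,da+\kappa\|\partial_t\bar r\|^2\Big]dt\ge\int_0^1\big[e^{2Kh}k+\kappa\|\partial_t\bar\rho\|^2\big]dt-C\varepsilon-2\delta.\tag{20}$$

We next bound from above the integral of

$$Z(t)=\sum_i\int\mathcal A(r^{a,i})\,da+\kappa\|\partial_t\bar r\|^2-e^{2Kh}k-\kappa\|\partial_t\bar\rho\|^2.$$

These bounds will show that all the integrals in (20) are finite, so that

$$\Gamma(h)\le\int_0^1Z\,dt+C\varepsilon+2\delta.$$

Let $h=\varepsilon\zeta_\tau$. Apply (11) to both parts of each phase and, if $\kappa>0$, apply (13) to $\bar\rho$. This gives

$$\int_0^\tau Z\le-\frac{2\varepsilon}\tau\big[\Sigma(\tau,\varepsilon)-\Sigma(0,0)\big].$$

If $\kappa=0$, then $h'^2/(2h)=2\varepsilon/(1-\tau)^2$ on $(\tau,1)$, and (10) gives $\int_\tau^1Z\le C\varepsilon/(1-\tau)$. If $\kappa>0$, we use (H2) and apply (11), (13) backward from $t=1$:

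$$\int_\tau^1Z\le\frac{2\varepsilon}{1-\tau}\big[\Sigma(1,0)-\Sigma(\tau,\varepsilon)\big]\le\frac{2\varepsilon}{1-\tau}\big[E(\rho_1)+\log2\big].$$

This proves (18). Since $\Sigma(0,0)-\Sigma(\frac12,\varepsilon)\le E(\rho_0)+\log2$, it also proves (19) for $\zeta_{1/2}$.

Finally, let $\kappa=0$ and $h=\varepsilon t^2(1-t)^2$. Then $h'^2/(2h)\le2\varepsilon$, and (10) gives $\int_0^1Z\le C\varepsilon$. ∎

### 3.2 Intermediate times

By (H2), one of the two cases of (19) always applies. Let $\zeta$ be the corresponding function, and fix $0<t_1\le t_2<1$. Define

$$\Phi(\varepsilon)=\int_{t_1}^{t_2}\!\!\int j\big(P_{\varepsilon\zeta(t)}\rho_t^{a,0},P_{\varepsilon\zeta(t)}\rho_t^{a,1}\big)\,da\,dt.$$

Lemma 2.3, the Cauchy–Schwarz inequality and (19) give

$$\big|g(t_2,\varepsilon\zeta(t_2))-g(t_1,\varepsilon\zeta(t_1))\big|^2\le(C\varepsilon+2\delta)\,\Phi(\varepsilon).\tag{21}$$

On the other hand, (16) and $0\le G\le\log2$ give

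$$\int_0^1\Phi(\varepsilon)\,d\varepsilon\le\log2\int_{t_1}^{t_2}\frac{dt}{\zeta(t)}<\infty.\tag{22}$$

Now let $Q$ be optimal, so that $\delta=0$. By (22), $\varepsilon\Phi(\varepsilon)\to0$ along some sequence $\varepsilon\to0$. Passing to the limit in (21) with the help of (15), we find

$$g(t_1,0)=g(t_2,0).$$

Thus $g(\cdot,0)$ is constant on $(0,1)$, for every $B$.

If $B$ depends only on $(a,\omega(t'))$, with $0<t'<1$, this constant is zero. It follows that $\omega(t')$ is almost surely a function of $(a,\omega(t))$, for any $t\in(0,1)$. We apply this to all rational $t'$ and use the continuity of the paths. This completes the proof of Theorem 1.2. ∎

### 3.3 The initial time

Let $Q$ be optimal and $S(\rho_0)<\infty$. By Theorem 1.2, $g(\tau,0)=0$ for every $B$ and every $\tau\in(0,1)$.

In (18) we drop $\Gamma$, divide by $2\varepsilon/\tau$, and let $\varepsilon\to0$. Since $E$ is lower semicontinuous,

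$$E(\rho_\tau)\le E(\rho_0)-g(0,0)+\frac{C\tau}{1-\tau}.\tag{23}$$

In particular $S(\rho_\tau)<\infty$. Letting $\tau\to0$ and using lower semicontinuity again, we get $g(0,0)=0$. Every Borel set $B$ is therefore determined, up to a null set, by $(a,\omega(0))$. Hence $Q$ is induced by a map. For a flow representing a minimizer $(\rho,v)$, this is (3).

Suppose now that two optimal flows have an optimal average. The average is concentrated on the graph of a map, so both flows are concentrated on that graph. They have the same initial law, and hence they coincide.

This applies to two flows representing the same minimizer. If $F(t,\cdot)$ is convex, it applies to any two optimal flows. Since a representing flow determines $\rho$, and determines $v$ almost everywhere with respect to $\rho$, the minimizer is then unique too. This completes the proof of Theorem 1.1. ∎

### 3.4 Stability of the trajectories

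Let $Q_*$ be the optimal flow, and let $Q=\frac12(Q_*+Q')$. By convexity $J(Q)\le J_*+\delta$. Put $L=|\log\delta|$ and $\tau=L^{-1/2}$. Since $D$ is bounded, we may assume $L\ge4$.

The kinetic energies are bounded, so the integral in (4) varies by at most $C\sqrt\tau=CL^{-1/4}$ over a time interval of length $\tau$. It is therefore enough to treat $t\in[\tau,1-\tau]$.

**Step A: from time $t$ to time $\tau$.** Fix $B$. Use (21) and (22) with $\zeta=\zeta_{1/2}$, $t_1=\tau$ and $t_2=t$. The integral in (22) is at most $C/\tau$. The interval $[\delta^{1/2},\delta^{1/4}]$ has measure $L/4$ for $d\varepsilon/\varepsilon$, so it contains an $\varepsilon$ with $\varepsilon\Phi(\varepsilon)\le C/(\tau L)$.

Set $s=\varepsilon\zeta(\tau)=2\tau\varepsilon$. Since $g$ is nondecreasing in its second argument, (21) gives

$$g(\tau,s)\le g(t,\delta^{1/4})+CL^{-1/4}.$$

**Step B: from time $\tau$ to time $0$.** Apply (18) with $s$ in place of $\varepsilon$:

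$$g(0,0)\le g(\tau,s)+E(\rho_0)-E(P_s\rho_\tau)+C\tau+\delta^{1/2}.$$

By (7) and (12), $\int W(P_s\rho_\tau^a,\rho_0^a)^2da\le C\tau$. So (9) gives $S(\rho_0)-S(P_s\rho_\tau)\le C\sqrt\tau$. If $\kappa>0$, the convexity of $R$ gives

$$R(\bar\rho_0)-R(P_s\bar\rho_\tau)\le\|\Delta\bar\rho_0\|\big(\|\bar\rho_\tau-\bar\rho_0\|+s\|\Delta\bar\rho_0\|\big)\le C\sqrt\tau.$$

Together with Step A, this shows that for every $B$,

$$g(0,0)\le g(t,\delta^{1/4})+CL^{-1/4}.\tag{24}$$

**Step C: choice of the sets.** Let $\xi$ be a coordinate of a fixed smooth embedding of $D$ in a Euclidean space. Take $B=\{\xi(\omega(t))>c\}$, with $c$ in the range of $\xi$, and write $g_c$ for the corresponding function $g$.

Given $(a,\omega)$, draw a point $Y$ with law $P_{\delta^{1/4}}\delta_{\omega(t)}$. Then $g_c(t,\delta^{1/4})$ is the conditional entropy of $\mathbf 1_B$ given $(a,Y)$. Let $p_c$ be the probability that $\mathbf 1_B\ne\mathbf 1_{\{\xi(Y)>c\}}$. Fano's inequality gives $g_c(t,\delta^{1/4})\le\eta(p_c)\le2\sqrt{p_c}$. By (7),

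$$\int p_c\,dc=\mathbb E|\xi(Y)-\xi(\omega(t))|\le C\delta^{1/8}.$$

Therefore $\int g_c(t,\delta^{1/4})\,dc\le C\delta^{1/16}$.

Next, draw two paths $\omega,\omega'$ from $Q$, independently given a common label and starting point. Since $\eta(z)\ge2z(1-z)$, the probability that exactly one of them lies in $B$ is at most $g_c(0,0)$. Integrating (24) in $c$, we obtain

$$\mathbb E|\xi(\omega(t))-\xi(\omega'(t))|\le CL^{-1/4}.$$

The flows $Q_*$ and $Q'$ have the same initial law. So, with probability $\frac14$, the path $\omega$ is drawn from $Q'$ and the path $\omega'$ from $Q_*$. The embedding is bi-Lipschitz, and summing over its coordinates gives (4). This completes the proof of Theorem 1.3. ∎

## 4 An example with infinite entropy

We build two families of phases on $D=\mathbb R^2/\mathbb Z^2$. In the first, the mass splits at $t=0$. The second consists of small expanding squares.

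Each phase comes with functions $\phi(t,x)$ and $V(t,x)$ such that every path of finite energy satisfies

$$\frac d{dt}\phi(t,\omega(t))\le\frac12|\dot\omega(t)|^2+V(t,\omega(t)),\tag{25}$$

with equality on the paths of the phase. We shall estimate the second differences

$$H(V,\mu,z)=\int\big[V(x+z)+V(x-z)-2V(x)\big]\,d\mu(x)$$

and arrange that their total over all phases is nonpositive. This will allow us to define a heat-stable constraint.

### 4.1 One cycle of mixing

For $n\ge0$, divide $D$ into square cells of side $2^{-n-1}$. Put in each cell a concentric square whose side is ten times smaller, and colour it $0$ or $1$ according to the parity of its column. Call this configuration $\mathcal C_n$.

We move $\mathcal C_0$ to $\mathcal C_1$, respecting colours, by translating sixteen pieces during $0\le\sigma\le1$. Let $\nu_\sigma$ be the uniform probability measure on the pieces.

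For $0\le\sigma\le\frac12$, cut each square into four quarters and translate them outward by $u(\sigma)(\pm1,\pm1)$. The function $u$ is smooth and nondecreasing. It equals $\sigma^4$ near $0$ and $9/80$ near $\frac12$, so that the quarters arrive at the squares of $\mathcal C_1$.

Choose a smooth $\psi$ with $\psi(y)=|y|$ for $|y|\ge\frac12$. In coordinates centred on each cell, set

$$\phi_*(\sigma,x)=\chi(x)\,uu'\big[\psi(x_1/u)+\psi(x_2/u)\big].$$

Here $\chi$ is smooth, supported inside the cell, and equal to $1$ on $[-\frac15,\frac15]^2$.

The four columns now have colours $0,0,1,1$. For $\frac12\le\sigma\le1$, exchange the two middle squares of each row. Their centres follow opposite halves of an ellipse with vertical semi-axis $1/16$, smoothly, and are at rest near both ends of the interval. All pieces stay a positive distance apart. Using cutoffs, we choose a smooth $\phi_*$ which is affine near each piece, has the velocity of that piece as its gradient there, and vanishes near $\sigma=\frac12$ and $\sigma=1$.

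Put $V_*=\partial_\sigma\phi_*+\frac12|\nabla\phi_*|^2$. Near $\sigma=0$, the formula for $\phi_*$ gives

$$|\nabla\phi_*|\le C\sigma^3,\qquad|\nabla^2\phi_*|\le C\sigma^{-1},\qquad|\partial_\sigma\phi_*|+|\nabla\partial_\sigma\phi_*|\le C\sigma^2.$$

Thus $\phi_*$ is $C^1$, and vanishes with its first derivatives at $\sigma=0$ and $\sigma=1$. The pieces move with velocity $\nabla\phi_*$. The function $V_*(\sigma,\cdot)$ is uniformly bounded and $C\sigma^2$-Lipschitz. It is affine on the $c_0\sigma^4$-neighbourhood of each piece, for some $c_0>0$.

It follows that, for all $\sigma$ and all $z\in\mathbb R^2$,

$$H(V_*(\sigma,\cdot),\nu_\sigma,z)\le C\min(|z|^{5/2},1).\tag{26}$$

Indeed, the integrand vanishes if $|z|<c_0\sigma^4$. Otherwise it is at most $C\sigma^2|z|\le C|z|^{3/2}$. It also vanishes unless $x$ is within $|z|$ of the boundary of its piece, and such points have mass at most $C|z|$.

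### 4.2 The mixing phases

These phases are indexed by $b\in[2,3]$, uniformly distributed. Let $t_n=2^{-n/b}$. The configuration at time $t_n$ is $\mathcal C_n$. On $[t_{n+1},t_n]$ we run the cycle backward, at scale $\lambda=2^{-n}$. With $\ell=t_n-t_{n+1}$ and $\sigma=(t_n-t)/\ell$, set

$$\phi(t,x)=-\frac{\lambda^2}\ell\,\phi_*\Big(\sigma,\frac x\lambda\Big),\qquad V(t,x)=\frac{\lambda^2}{\ell^2}\,V_*\Big(\sigma,\frac x\lambda\Big).$$

Then $V=\partial_t\phi+\frac12|\nabla\phi|^2$ and the particles have velocity $\nabla\phi$. So (25) holds, with equality on their paths.

Here $\ell$ is comparable to $t$, and $t^b\le\lambda\le2t^b$. Hence $\phi$, $\nabla\phi$ and $V$ are bounded and tend uniformly to $0$ as $t\to0$. In particular the paths extend to $t=0$, with bounded speed.

Given either colour, the law of $\omega(t_n)$ tends to $dx$. Thus $\omega(0)$ is uniform and independent of the colour. The colour is a function of $\omega(1)$, so *the path is not a function of its starting point*.

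Rescaling (26) gives

$$H(V_t^b,\rho_t^b,z)\le\frac{C|z|^2}{t^2}\min\Big(\frac{|z|}{t^b},\frac{t^b}{|z|}\Big)^{1/2}.$$

The last factor equals $\exp(-\frac12\big|\log|z|-b\log t\big|)$. Its integral in $b$ is at most $\min(1,4/|\log t|)$. Therefore

$$\int_2^3H(V_t^b,\rho_t^b,z)\,db\le\frac{C_1|z|^2}{t^2\log(e/t)}.\tag{27}$$

### 4.3 The expanding phases

These phases are indexed by $c\in(0,1]$, uniformly distributed. Put $T=t+e^{1-1/c}$. The paths are

$$\omega(t)=T^{2/3}y,\qquad y\text{ uniform in }[-\tfrac1{16},\tfrac1{16}]^2.$$

They stay in $[-\frac18,\frac18]^2$, and their energies are bounded independently of $c$.

Let $|x|$ be the distance to $0$ in $D$, and set

$$\phi=\frac{|x|^2}{3T},\qquad V=-\frac{|x|^2}{9T^2}.$$

For every path of finite energy,

$$\frac d{dt}\phi(t,\omega)\le-\frac{|\omega|^2}{3T^2}+\frac{2|\omega||\dot\omega|}{3T}\le\frac12|\dot\omega|^2+V(t,\omega).$$

This is (25), and equality holds on the paths above.

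For $x\in[-\frac18,\frac18]^2$ and $z\in[-\frac12,\frac12]^2$, we have

$$|x+z|^2+|x-z|^2-2|x|^2\ge\tfrac38|z|^2.$$

Indeed, coordinate $i$ contributes $2z_i^2$ if $|z_i|\le\frac38$, and at least $\frac3{32}$ otherwise. The labels with $T\le2t$ have measure $1/\log(e/t)$. Hence, for these $z$,

$$\int_0^1H(V_t^c,\rho_t^c,z)\,dc\le-\frac{|z|^2}{96\,t^2\log(e/t)}.\tag{28}$$

On its support, the initial density satisfies

$$\log\rho_0^c=\log64+\tfrac43\big(\tfrac1c-1\big).\tag{29}$$

### 4.4 The constraint

Give the mixing family a total mass $m>0$ and the expanding family the mass $1-m$, with $96\,C_1m\le1-m$. We identify the two families with two subintervals of $A$. Let $Q$ be the resulting flow and $\rho_t$ its marginals.

The density $\rho_1$ is bounded. Since $\int_0^1c^{-\gamma}dc<\infty$ for $\gamma<1$, (29) shows that $\rho_0$ has the integrability stated in Theorem 1.4.

The weighted sum of (27) and (28) is nonpositive. We average it in $z$ against the heat kernel, which is even. Writing $\langle\cdot,\cdot\rangle$ for integration over $A\times D$, we get

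$$\langle V_t,P_s\rho_t\rangle\le\langle V_t,\rho_t\rangle\quad\text{for all }s\ge0.\tag{30}$$

Define

$$F(t,\mu)=\begin{cases}0&\text{if }\langle V_t,P_s\mu\rangle\le\langle V_t,\rho_t\rangle\text{ for all }s\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

For $t>0$, the function $V_t$ is bounded and continuous in $x$. Since the marginal $da$ is fixed, each condition defines a closed convex subset of $\mathcal P$. Rational values of $s$ suffice, so $F$ is Borel. The semigroup property gives (H1) with $\Lambda=0$. By (30), $Q$ has finite cost, which gives (H0).

Let $Q'$ be any flow of finite cost with the same data, and let $\rho_t'$ be its marginals. We integrate (25) against $Q'$. The boundary terms are bounded almost surely and $V$ is bounded above, so

$$\begin{aligned}J(Q')&\ge\langle\phi_1,\rho_1\rangle-\langle\phi_0,\rho_0\rangle-\int_0^1\langle V_t,\rho_t'\rangle\,dt\\&\ge\langle\phi_1,\rho_1\rangle-\langle\phi_0,\rho_0\rangle-\int_0^1\langle V_t,\rho_t\rangle\,dt=J(Q).\end{aligned}$$

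The second inequality is the constraint with $s=0$. Thus $Q$ is optimal.

Since $\rho_1$ is bounded and $F$ is convex, Theorem 1.1 with time reversed shows that $Q$ is the only optimal flow. By Section 4.2 it is not induced by a map. This completes the proof of Theorem 1.4. ∎

## References

[1] L. Ambrosio, *Transport equation and Cauchy problem for BV vector fields*, Invent. Math. 158 (2004).

[2] L. Ambrosio, A. Figalli, *Geodesics in the space of measure-preserving maps and plans*, Arch. Ration. Mech. Anal. 194 (2009).

[3] L. Ambrosio, N. Gigli, G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed., Birkhäuser, 2008.

[4] A. Baradat, L. Monsaingeon, *Small noise limit and convexity for generalized incompressible flows, Schrödinger problems, and optimal transport*, Arch. Ration. Mech. Anal. 235 (2020).

[5] J.-D. Benamou, Y. Brenier, *The optimal time-continuous mass transport problem and its augmented Lagrangian numerical resolution*, INRIA research report 3356, 1998.

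[6] J.-D. Benamou, Y. Brenier, *Mixed $L^2$-Wasserstein optimal mapping between prescribed density functions*, J. Optim. Theory Appl. 111 (2001).

[7] J.-D. Benamou, G. Carlier, F. Santambrogio, *Variational mean field games*, in Active Particles, Vol. 1, Birkhäuser, 2017.

[8] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44 (1991).

[9] Y. Brenier, *A homogenized model for vortex sheets*, Arch. Ration. Mech. Anal. 138 (1997).

[10] Y. Brenier, *Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations*, Comm. Pure Appl. Math. 52 (1999).

[11] P. Cardaliaguet, A. R. Mészáros, F. Santambrogio, *First order mean field games with density constraints: pressure equals price*, SIAM J. Control Optim. 54 (2016).

[12] P. Cardaliaguet, S. Munoz, A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, J. Math. Pures Appl. 190 (2024).

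[13] S. Daneri, G. Savaré, *Eulerian calculus for the displacement convexity in the Wasserstein distance*, SIAM J. Math. Anal. 40 (2008).

[14] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989).

[15] M. Erbar, K. Kuwada, K.-T. Sturm, *On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces*, Invent. Math. 201 (2015).

[16] N. Gigli, *Optimal maps in non branching spaces with Ricci curvature bounded from below*, Geom. Funct. Anal. 22 (2012).

[17] P. J. Graber, A. R. Mészáros, *Sobolev regularity for first order mean field games*, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018).

[18] H. Lavenant, *Time-convexity of the entropy in the multiphasic formulation of the incompressible Euler equation*, Calc. Var. Partial Differential Equations 56 (2017).

[19] R. J. McCann, *Polar factorization of maps on Riemannian manifolds*, Geom. Funct. Anal. 11 (2001).

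[20] C. Orrieri, A. Porretta, G. Savaré, *A variational approach to the mean field planning problem*, J. Funct. Anal. 277 (2019).

[21] A. Porretta, *Regularizing effects of the entropy functional in optimal transport and planning problems*, J. Funct. Anal. 284 (2023).

[22] T. Rajala, K.-T. Sturm, *Non-branching geodesics and optimal maps in strong $CD(K,\infty)$-spaces*, Calc. Var. Partial Differential Equations 50 (2014).

[23] M.-K. von Renesse, K.-T. Sturm, *Transport inequalities, gradient estimates, entropy and Ricci curvature*, Comm. Pure Appl. Math. 58 (2005).

[24] C. Villani, *Optimal transport: old and new*, Springer, 2009.
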